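Claude

*Autonomous unpublished manuscript*

UDC 519.853

CYBERNETICS AND CONTROL THEORY

# WITH HARMONIC STEPS THE EREMIN–MAZUROV METHOD SOLVES EVERY FEASIBLE SEMIALGEBRAIC CONVEX PROGRAM

## Abstract

With steps $1/(k+1)$, the Eremin–Mazurov method finds the optimal value of every feasible semialgebraic convex program, even one with a duality gap. It converges to a solution whenever one exists. For the standard relaxation operators and slower regular steps, we determine the limit of the averaged objective, except at finitely many critical rates. As the rate varies, this limit climbs a finite staircase from the dual value to the primal value. For semidefinite programs we find exactly which nonincreasing steps always succeed. For infinitely differentiable convex data in $R^3$, no method using derivatives and proximal points can guarantee the first conclusion, or the second even on compact feasible sets.

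## Full Text

Let $d$ be a convex function on $R^n$, and let $|c|=1$. The subject of this note is the problem

$$\tilde m=\inf_{x\in M}(c,x),\qquad M=\{x\mid d(x)\le 0\}\ne\varnothing. \tag{1}$$

Its optimal set is denoted by $\tilde M$. A system of convex inequalities $f_j(x)\le0$ corresponds to $d=\max_j f_j$. The value of the Lagrange dual of (1) is ([3], §30)

$$m^*=\lim_{\varepsilon\downarrow0}\ \inf\{(c,x)\mid d(x)\le\varepsilon\}\le\tilde m .$$

Eremin and Mazurov [1] alternate a Fejér process for the constraints with steps of length $\lambda_k$ along $-c$. They prove that the distance to $\tilde M$ tends to zero if $\lambda_k\to0$, $\sum\lambda_k=\infty$, and $\tilde M$ is nonempty and bounded. The last condition excludes a duality gap $m^*<\tilde m$. When there is a gap, arbitrarily small violations of the constraints lower the objective by a fixed amount, so a method working with infeasible points may reach a wrong value.

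We first determine what the method computes when $d$ is semialgebraic and the problem has no other regularity (Theorems 1–3). This covers all feasible semidefinite, second-order cone and convex polynomial programs. We then show that for general smooth data no local or proximal method can drop the boundedness assumption of [1], or replace convergence to $\tilde M$ by convergence to a point (Theorem 4). All statements are asymptotic and assume exact arithmetic.

**I.** We use the terminology of [1]. An operator $\varphi:R^n\to R^n$ is **Fejér** if it fixes the points of $M$ and brings every other point strictly closer to each point of $M$. It is **$c$-Fejér** if, in addition, each of its orbits converges to a point of $M$. Given such an operator, a point $p_0$ and numbers $\lambda_k>0$, the process is

$$q_k=\varphi^{n_k}(p_k),\qquad d(q_k)\le\lambda_k,\qquad p_{k+1}=q_k-\lambda_kc. \tag{2}$$

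Here $n_k\ge0$ is any integer for which the middle relation holds. Write $|x-M|$ for the distance from $x$ to $M$, and put

$$\Lambda_k=\sum_{j=0}^k\lambda_j,\qquad z_k=\frac1{\Lambda_k}\sum_{j=0}^k\lambda_jq_j .$$

For $y\in M$ we have $|q_k-y|\le|p_k-y|$. Hence

$$|q_{k+1}-y|\le|q_k-y|+\lambda_k, \tag{3}$$

$$|q_{k+1}-y|^2\le|p_{k+1}-y|^2=|q_k-y|^2-2\lambda_k(c,q_k-y)+\lambda_k^2 . \tag{4}$$

Summation gives

$$(c,z_k)\le(c,y)+\frac{|p_0-y|^2+\sum_{j\le k}\lambda_j^2}{2\Lambda_k}. \tag{5}$$

An operator **satisfies condition (†)** if for some $\kappa>0$

$$|\varphi(x)-y|\le|x-y|\quad\text{whenever } d(x)>0,\ \ d(y)\le\kappa d(x).$$

The following $c$-Fejér operators [1, 2] satisfy it.

1) Let $\varphi(x)=x-\omega d(x)e/|e|^2$ outside $M$, where $e$ is a subgradient of $d$ at $x$ and $0<\omega<2$. Then

$$|\varphi(x)-y|^2\le|x-y|^2-\frac{\omega d(x)}{|e|^2}\bigl[(2-\omega)d(x)-2d(y)\bigr],$$

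so $\kappa=1-\omega/2$ is suitable.

2) Let $M$ be the intersection of closed convex sets $M_1,\dots,M_l$, let $d(x)=\max_j|x-M_j|$, and let $\varphi$ be the product of the projections onto these sets. If the $j$-th projection moves the point by $t_j$, it changes the squared distance to $y$ by at most $-t_j^2+2t_jd(y)$. Since $\sum t_j\ge d(x)$ and $l\sum t_j^2\ge(\sum t_j)^2$, we may take $\kappa=1/(2l)$.

Call the process (2) **standard** if $\varphi$ satisfies (†), the steps are nonincreasing, and each $n_k$ is the least possible. Up to stage $k$, a standard process applies $\varphi$ only at points where $d>\lambda_k$. Consequently, *for a standard process, (5) holds for every $y$ with $d(y)\le\kappa\lambda_k$.*

A set is **semialgebraic** if it is a finite union of sets given by finitely many polynomial equations and inequalities. A function is semialgebraic if its graph is. We need three known properties ([4], Ch. 2, in particular 2.6.2 and 2.6.6).

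1°. Finite infima and suprema over semialgebraic families are semialgebraic. The graph of a semialgebraic function lies in the zero set of a nonzero polynomial.

2°. A semialgebraic function of one variable $R$ has a finite or infinite limit as $R\to\infty$, and its modulus is eventually bounded by a power of $R$.

3°. If $d$ is semialgebraic, there are $a,b,C>0$ such that for all $x$

$$|x-M|^a\le C(1+|x|)^b\max\{d(x),0\}.$$

In Sections II and III the origin is placed at a point of $M$. This adds a constant to the objective and does not affect the process.

**II.** Consider steps for which

$$\Lambda_k\to\infty,\qquad \lambda_k\Lambda_k^N\to0\quad\text{for every }N. \tag{6}$$

An example is $\lambda_k=1/(k+1)$. Since $\lambda_k/\Lambda_k^2\le1/\Lambda_{k-1}-1/\Lambda_k$, the series $\sum\lambda_k/\Lambda_k^2$ always converges. Therefore (6) implies

$$\sum\lambda_k=\infty,\qquad\sum\lambda_k^{1+\varepsilon}<\infty\quad\text{for every }\varepsilon>0. \tag{7}$$

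For nonincreasing steps the converse also holds, because (7) then gives $\lambda_k=O(k^{-1/(1+\varepsilon)})$ and $\Lambda_k=O(k^\varepsilon)$.

**Theorem 1.** *Let $d$ be semialgebraic, let $\varphi$ be any $c$-Fejér operator, and let the steps satisfy (6). Then, for any $p_0$ and any admissible $n_k$,*

$$|q_k-M|\to0,\qquad(c,q_k)\to\tilde m,$$

*the value $\tilde m=-\infty$ being allowed. Moreover:*

*1) if $\tilde M\neq\varnothing$, then $\{q_k\}$ converges to a point of $\tilde M$, and $|(c,q_k)-\tilde m|=O(1/\Lambda_k)$;*

*2) if $\tilde M=\varnothing$, then $|q_k|\to\infty$.*

**Proof.** Put $\delta_k=|q_k-M|$ and $g_k=(c,q_k)$. By (3), $|q_k|\le|p_0|+\Lambda_k$. Property 3° gives $\delta_k^a\le C(1+|p_0|+\Lambda_k)^b\lambda_k$. In view of (6), there is $C_1$ such that

$$\delta_k+\lambda_k\le\eta_k:=C_1\Lambda_k^{-2},\qquad\sum\lambda_k\eta_k<\infty. \tag{8}$$

We next compare $g_k$ with $(c,z_k)$. Fix $k$ with $\Lambda_k\ge2$. Put $S_{k+1}=0$ and, for $j\le k$,

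$$S_j=\sum_{i=j}^k\lambda_i,\qquad A_j=\frac1{S_j}\sum_{i=j}^k\lambda_ig_i .$$

Let $y_j$ be the projection of $q_j$ onto $M$. From (3) with $y=y_j$,

$$|g_i-g_j|\le2\delta_j+S_j\le2\eta_j+S_{j+1}\qquad(j\le i\le k). \tag{9}$$

We claim that $A_{j+1}-g_j\le3\eta_j$ for $j<k$. If $S_{j+1}\le\eta_j$, this follows from (9). Otherwise sum (4) from $j+1$ to $k$ with $y=y_j$. Since $|q_{j+1}-y_j|\le\eta_j$ and $\lambda_i\le\eta_j$ for $i>j$, we get

$$A_{j+1}\le(c,y_j)+\frac{\eta_j^2+\eta_jS_{j+1}}{2S_{j+1}}\le g_j+2\eta_j .$$

This proves the claim, and so

$$A_{j+1}-A_j=\frac{\lambda_j}{S_j}(A_{j+1}-g_j)\le\frac{3\eta_j\lambda_j}{S_j}. \tag{10}$$

Let $J$ be the first index with $S_{J+1}<1/\Lambda_k$. Then $S_J\ge1/\Lambda_k$ and $\Lambda_J\ge\Lambda_k/2$. By (9), $|g_k-A_J|=O(1/\Lambda_k)$.

Sum (10) over $j<J$. The terms with $\Lambda_j\le\Lambda_k/2$ have $S_j\ge\Lambda_k/2$, and by (8) they contribute $O(1/\Lambda_k)$. In the remaining terms $\eta_j\le4C_1\Lambda_k^{-2}$, while

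$$\sum_{j<J}\frac{\lambda_j}{S_j}\le\ln\frac{S_0}{S_J}\le2\ln\Lambda_k .$$

Thus $g_k\le A_0+O(1/\Lambda_k)$, where $A_0=(c,z_k)$. Together with (5) and (8), this yields a constant $C_2$ such that for all large $k$ and all $y\in M$

$$\tilde m-\delta_k\le g_k\le(c,y)+\frac{|p_0-y|^2+C_2}{2\Lambda_k}. \tag{11}$$

Hence $g_k\to\tilde m$, and every limit point of $\{q_k\}$ belongs to $\tilde M$.

**Case 1:** $\tilde M\ne\varnothing$. The rate follows from (11). For $y\in\tilde M$, relation (4) gives

$$|q_{k+1}-y|^2\le|q_k-y|^2+2\lambda_k\eta_k .$$

By (8), $|q_k-y|$ has a finite limit for every such $y$. So $\{q_k\}$ has a limit point, and taking it as $y$ shows that the whole sequence converges to it.

**Case 2:** $\tilde M=\varnothing$. There are no limit points, so $|q_k|\to\infty$. The theorem is proved.

The passage from averages to the last iterate adapts a device of Shamir and Zhang [5]. Descendants of the method of [1] commonly assume a bounded optimal set [6, 7] or a global error bound [8], and either assumption excludes a duality gap. For pathological programs, Douglas–Rachford splitting is known to find the optimal value under strong duality [9]. Facial reduction [10, 11] does overcome a gap, but it requires exact solutions of auxiliary problems. Bounding the norm is another familiar way to remove a gap. In Theorem 1 no bound is imposed: the steps themselves keep $|q_k|$ below every power of $1/\lambda_k$. The price is slowness, since for harmonic steps our estimate is $O(1/\ln k)$.

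**III.** We turn to steps that decrease more slowly. For $R,\varepsilon>0$ put

$$v(R,\varepsilon)=\min\{(c,x)\mid |x|\le R,\ d(x)\le\varepsilon\}.$$

This function is nonincreasing in both arguments. It is convex, hence continuous, in $\varepsilon$.

**Lemma.** *Let $d$ be semialgebraic. There are an integer $r\ge0$, rational numbers $0=\theta_0<\theta_1<\dots<\theta_r$, and values*

$$m^*=V_0<V_1<\dots<V_r=\tilde m\qquad(V_0\ge-\infty)$$

*such that, with $\theta_{r+1}=\infty$,*

$$\lim_{R\to\infty}v(R,R^{-\theta})=V_i\qquad\text{for }\theta_i<\theta<\theta_{i+1}.$$

**Proof.** For rational $\theta>0$ the limit $V(\theta)$ exists by 2°. It is nondecreasing in $\theta$ and lies between $m^*$ and $\tilde m$. By 1°, there is an identity

$$\sum_{(i,j)}R^i\varepsilon^jP_{ij}\bigl(v(R,\varepsilon)\bigr)=0, \tag{12}$$

where the sum is finite and nonempty and the $P_{ij}$ are nonzero polynomials. The numbers $i-j\theta$ are distinct except for finitely many rational $\theta$.

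Let $[\theta',\theta'']$ be an interval with positive rational ends that contains no exceptional value. On this interval one exponent $i-j\theta$ exceeds all the others by a fixed positive amount. Suppose $V(\theta')<V(\theta'')$, and choose $w$ strictly between these values with $P_{ij}(w)\ne0$. By continuity, for each large $R$ there is $\varepsilon\in[R^{-\theta''},R^{-\theta'}]$ with $v(R,\varepsilon)=w$. Dividing (12) by $R^i\varepsilon^j$ and letting $R\to\infty$ gives $P_{ij}(w)=0$, a contradiction.

Thus $V$ has finitely many jumps, all rational, and is constant between them. By monotonicity the limit exists at every $\theta$ other than a jump.

It remains to identify the extreme values. For $\theta>b$, property 3° gives $V(\theta)=\tilde m$. If $w>m^*$, the function

$$\varepsilon\mapsto\min\{|x|\mid d(x)\le\varepsilon,\ (c,x)\le w\}$$

is finite and semialgebraic. By 2° it is at most $\varepsilon^{-N}$ for some $N$ and all small $\varepsilon$. Hence $V(\theta)\le w$ for $\theta<1/N$, and so $V_0\le w$. Therefore $V_0=m^*$. The lemma is proved.

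**Theorem 2.** *Let $d$ be semialgebraic, and let the process (2) be standard, with $\lambda_k\to0$ and $\Lambda_k\to\infty$. Suppose that the finite limit*

$$\theta=\lim_{k\to\infty}\frac{2\ln(1/\lambda_k)}{\ln\Lambda_k}$$

*exists. If $\theta_i<\theta<\theta_{i+1}$, or if $\theta=0$ and $i=0$, then*

$$\lim_{k\to\infty}(c,z_k)=\liminf_{k\to\infty}(c,q_k)=V_i .$$

The limit thus depends neither on the operator nor on $p_0$. The steps $(k+1)^{-\alpha}$, $0<\alpha<1$, have $\theta=2\alpha/(1-\alpha)$. The steps $1/\ln(k+2)$ have $\theta=0$ and always produce the dual value. We make no assertion at $\theta_1,\dots,\theta_r$, nor about the upper limit of $(c,q_k)$.

**Proof.** We have $\lambda_k=\Lambda_k^{-\theta/2+o(1)}$. Choose $\theta''\in(\theta,\theta_{i+1})$ and put $R_k=(\kappa\lambda_k)^{-1/\theta''}$. Then $R_k\to\infty$ and $R_k^2=o(\Lambda_k)$. Use in (5) a point $y$ at which $v(R_k,\kappa\lambda_k)$ is attained. This gives $\limsup(c,z_k)\le V_i$.

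Since the $z_k$ are weighted means, it remains to show that $\liminf(c,q_k)\ge V_i$.

**Case 1:** $i=0$. The inequality follows from $d(q_k)\le\lambda_k\to0$ and the definition of $m^*$.

**Case 2:** $i\ge1$, so that $V_i$ is finite. Choose $\theta'\in(\theta_i,\theta)$ and now put $R_k=\lambda_k^{-1/\theta'}$. Then $R_k/\sqrt{\Lambda_k}\to\infty$, and the numbers $v(R_k,\lambda_k)$ tend to $V_i$. In particular they are bounded.

Since $0\in M$, the point $q_k/\max\{1,|q_k|/R_k\}$ is admissible in the definition of $v(R_k,\lambda_k)$. Hence, for some $B>0$ and all $k$,

$$(c,q_k)\ge-B\bigl(1+|q_k|/\sqrt{\Lambda_k}\bigr).$$

Let $\rho=\max_{j\le k}|q_j|$. Sum (4) with $y=0$, using $\sum_{j\le k}\lambda_j/\sqrt{\Lambda_j}\le2\sqrt{\Lambda_k}$:

$$\rho^2\le|p_0|^2+(2B+\lambda_0)\Lambda_k+4B\rho\sqrt{\Lambda_k}.$$

So $|q_k|=O(\sqrt{\Lambda_k})$. For large $k$ we then have $|q_k|\le R_k$, whence $(c,q_k)\ge v(R_k,\lambda_k)\to V_i$. The theorem is proved.

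Any finite set of positive rational numbers $\theta_i$, with any finite positive jumps, occurs for some program. To see this, take in $R^3$ the convex cones and functions

$$K_i=\{\xi\mid\xi_1,\xi_2\ge0,\ |\xi_3|^{1+\theta_i}\le\xi_1\xi_2^{\theta_i}\},\qquad d_i(\xi)=\max\{|\xi-K_i|,\ \xi_1,\ |\xi_3|-h_i\},$$

where $h_i>0$. Under the restrictions $|\xi|=O(R)$ and $d_i\le R^{-\theta}$, the coordinate $\xi_3$ tends to zero if $\theta>\theta_i$. If $\theta<\theta_i$, it can equal $-h_i$: take $\xi_2$ of order $R$. On the product of these spaces put $d=\max d_i$, and minimize the sum of the third coordinates divided by $\sqrt r$. The jump at $\theta_i$ is $h_i/\sqrt r$.

The closest earlier work known to us is [12]. There a semidefinite program and its dual are perturbed by proportional amounts, and infeasible interior-point methods are shown to approach a value between $m^*$ and $\tilde m$. The function $v$ is a two-parameter regularization of the same kind, examined along all power laws.

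**IV.** For semidefinite programs the conditions on the steps can be made exact. Let $M=L\cap K$, where $L$ is an affine set of symmetric matrices and $K$ is the positive semidefinite cone. We use the trace scalar product and the standard process of example 2) for these two sets.

Recall the definition of the **singularity degree** [10, 13]. It is the least length $s$ of a chain of faces $K=F_0\supset\dots\supset F_s$ such that $L$ meets the relative interior of $F_s$ and $F_i=F_{i-1}\cap Z_i^\perp$. Here each functional $(Z_i,\cdot)$ is nonnegative on $F_{i-1}$ and vanishes on $L$.

**Theorem 3.** *For this process the following assertions hold.*

*1) A nonincreasing sequence of steps gives $(c,q_k)\to\tilde m$ for every feasible semidefinite program and every $p_0$ if and only if it satisfies (7).*

*2) Let $s\ge1$ and $0<\alpha<1$. The steps $(k+1)^{-\alpha}$ give $(c,z_k)\to\tilde m$ for every feasible program of singularity degree at most $s$ and every $p_0$ if and only if*

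$$\alpha>\frac{2^s-1}{2^s+1}.$$

**Proof.** *Sufficiency.* In 1) it follows from Theorem 1.

In 2) the inequality means that $\theta>\sigma:=2^s-1$. By Theorem 2, it is enough to show that $V(\theta)=\tilde m$ for $\theta>\sigma$. We may assume that $\tilde m$ is finite. We follow Sturm's argument [13], keeping track of the radius.

Let $|X|\le R$ and $d(X)\le\varepsilon\le R$. Put $\rho_i=|X-F_i|+\varepsilon$, so that $\rho_0\le2\varepsilon$ and $\rho_i\le2R$. The projection $Y$ of $X$ onto $F_{i-1}$ satisfies $|Y|\le R$ and $(Z_i,Y)\le|Z_i|\rho_{i-1}$.

The face $F_{i-1}$ consists of the positive semidefinite matrices supported on some subspace. In a suitable orthonormal basis of that subspace, the compression of $Z_i$ is $\operatorname{diag}(D,0)$ with $D$ positive definite. The corresponding blocks of $Y$ satisfy

$$\operatorname{tr}Y_{11}\le C\rho_{i-1},\qquad|Y_{12}|^2\le\operatorname{tr}Y_{11}\operatorname{tr}Y_{22}\le C\rho_{i-1}R,$$

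where $C$ denotes constants depending only on the program. Keeping only the block $Y_{22}$ gives a point of $F_i$. Hence $\rho_i\le C\sqrt{\rho_{i-1}R}$, and

$$\rho_s\le CR(\varepsilon/R)^{1/2^s}.$$

Since $L$ meets the relative interior of $F_s$, Lagrange multipliers exist for the problem on $F_s$ ([3], Theorem 28.2). That is, some affine function $\ell$ vanishing on $L$ satisfies $(c,Y)+\ell(Y)\ge\tilde m$ on $F_s$. Therefore $(c,X)\ge\tilde m-C\rho_s$. If $\varepsilon=O(R^{-\theta})$ with $\theta>\sigma$, then $\rho_s\to0$. Moving the centre of the ball to a point of $M$ changes $R$ by a bounded amount, so $V(\theta)=\tilde m$.

*Necessity.* If $\sum\lambda_k<\infty$, the process fails to minimize $x$ on the half-line $x\ge0$ from $p_0=1+\sum\lambda_k$. So let $\Lambda_k\to\infty$.

On matrices of order $s+1$ consider the program

$$(c,X)=-\sqrt2\,X_{s,s+1},\qquad X_{11}=0,\qquad X_{i+1,i+1}=X_{i,s+1}\quad(1\le i<s).$$

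The first $s$ rows of a feasible matrix vanish one after another. Thus $\tilde m=0$, and the singularity degree is at most $s$.

For $0<t\le R$ let $Y=ww^T$, where $w_{s+1}=\sqrt R$ and $w_i=\sqrt R\,(t/R)^{2^{s-i}}$ for $i\le s$. This matrix violates only the constraint $X_{11}=0$, and

$$d(Y)\le t^{\sigma+1}R^{-\sigma},\qquad|Y|\le(s+1)R,\qquad(c,Y)=-\sqrt2\,t .$$

Suppose that for some $\gamma>0$

$$\lambda_k\ge\gamma\Lambda_k^{-\sigma/2}\quad\text{for infinitely many }k. \tag{13}$$

Fix $\beta>0$, and take $R=\beta\sqrt{\Lambda_k}$ and $t=(\kappa\gamma\beta^\sigma)^{1/(\sigma+1)}$. For the large indices in (13) we have $d(Y)\le\kappa\lambda_k$, and (5) gives

$$\liminf(c,z_k)\le-\sqrt2\,(\kappa\gamma\beta^\sigma)^{1/(\sigma+1)}+\tfrac12(s+1)^2\beta^2+\tfrac12\lim\lambda_k . \tag{14}$$

In 1), if (7) fails, then so does (6). For a sufficiently large $s$, relation (13) then holds with every $\gamma$. The right side of (14) is negative for $\beta=1$ and large $\gamma$.

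In 2), if $\alpha\le\sigma/(\sigma+2)$, then (13) holds with some $\gamma$. The right side of (14) is negative for small $\beta$.

In both cases neither $(c,z_k)$ nor $(c,q_k)$ tends to $\tilde m=0$. The theorem is proved.

The effect of the singularity degree on alternating projections without an objective was studied in [14].

**V.** Finally, we show that smoothness cannot take the place of semialgebraicity, whatever the method.

Let $\mathcal D$ be the class of convex $C^\infty$ functions $d\ge0$ on $R^3$ with $|\nabla d|\le1$, $\|\nabla^2d\|\le1$ and $M\ne\varnothing$. Write points as $(\xi_1,\xi_2,\xi_3)$, and let the objective be $\xi_2$.

By a **method** we mean a rule of the following kind. At step $k$ it names a point $u_k$ and a number $\tau_k\ge0$. It is told the proximal point $u_k'$, defined by

$$u_k=u_k'+\tau_k\nabla d(u_k'), \tag{15}$$

together with the germ of $d$ at $u'_k$. It then announces an approximation $x_k$. For $\tau_k=0$ the answer includes all derivatives of $d$ at $u_k$. The choices may depend in any way on earlier answers and on a random seed, provided that for each $d$ they are measurable in the seed.

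**Theorem 4.** *1) No method has $x_k$ converging almost surely to a point of $\tilde M$ for every $d\in\mathcal D$ with compact $M$.*

*2) No method has $(c,x_k)\to\tilde m$ almost surely for every $d\in\mathcal D$ with $\tilde M\ne\varnothing$.*

**Proof.** We add constraints in such a way that the answers already given do not change.

*Cuts.* Fix a convex $C^\infty$ function $\chi$ that vanishes exactly on $(-\infty,0]$, with $0\le\chi'\le1$ and $\chi'$ constant on $[1,\infty)$. Let $d\ge0$ be convex and smooth, with each derivative of positive order bounded. Let $Q\subset\{d>0\}$ be compact, and let $\ell$ be affine. A **cut** replaces $d$ by

$$d'=d+\eta\chi(\delta\ell-d),\qquad0<\eta\le1,$$

where $\delta>0$ is so small that $\delta\ell<d$ on $Q$.

The function $a+\eta\chi(b-a)$ is convex in $(a,b)$ and nondecreasing in $a$. So $d'$ is convex, and its derivatives of positive order are again bounded. Moreover,

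$$d'\ge d,\qquad d'=d\ \text{ on }Q,\qquad\{d'=0\}=\{d=0\}\cap\{\ell\le0\}.$$

In the $t$-th cut, $t\ge1$, choose $\eta$ so small that $(d'-d)(0)$ and the suprema of the derivatives of $d'-d$ of orders $1,\dots,t+1$ are at most $2^{-t-1}$.

Start with $Q=\varnothing$ and a function whose zero set is $\Pi_0\times[0,1]$, where $\Pi_0$ is a polyhedral subset of the plane specified below. For this function take a small multiple of $\sum\chi(\ell)$ over the defining inequalities, with first and second derivatives at most $1/2$. The set $Q$ will only grow.

Every infinite sequence of cuts now converges to a convex $C^\infty$ function with the derivative bounds of $\mathcal D$. Its zero set is the intersection of the successive zero sets. It agrees with each intermediate function on the set $Q$ current at that time.

*Rounds.* Suppose the present zero set is $\Pi\times I$, where $I$ is a nondegenerate closed interval. In round $k=0,1,\dots$ we run the method on the present function and put $\varepsilon_k=2^{-k}/40$. Among sufficiently many disjoint nondegenerate closed subintervals of $I$, one contains the third coordinate of $u_k$ with probability less than $\varepsilon_k$. Reduce $I$ to this subinterval by two cuts.

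Outside the exceptional event, the new function is positive at $u_k$. By (15) it is then positive at $u_k'$ too, because its gradient vanishes on its zero set. Enlarge the compact set $Q\subset\{d>0\}$ so that its interior contains $u_k'$, except on a further event of probability less than $\varepsilon_k$.

If $u'_0,\dots,u'_k$ lie in the interior of $Q$, later cuts change neither the equations (15) nor the germs. By induction, with probability at least $1-2\sum\varepsilon_j=0.9$, the run up to $x_k$ is the same for all functions obtained after round $k$ and for their limits.

*Stages.* Suppose that a method with the property in 1) or 2) exists. We use polyhedral sets $\Pi_0\supset\Pi_1\supset\dots$, each obtained from the preceding one by a single cut, and open sets $U_i\subset R^3$. They are chosen so that, on a program with $M=\Pi_i\times I$, success forces $x_k\in U_i$ for all large $k$.

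At stage $i$ the first factor of the zero set is $\Pi_i$. If the rounds were continued forever, the limit would be a function in $\mathcal D$ with $M=\Pi_i\times I$, where $I$ is a point or a compact interval. The method succeeds on that function. So at some later round $k_i$ we have $x_{k_i}\in U_i$ with probability at least $0.9$.

Perform the rounds only up to $k_i$, cut $\Pi_i$ down to $\Pi_{i+1}$, and begin the next stage. For the final limit function,

$$\mathsf P(x_{k_i}\in U_i)\ge0.8\quad\text{for every }i. \tag{16}$$

**Case 1.** For assertion 1) take

$$\Pi_i=\{0\le\xi_1\le1,\ \ h_i(\xi_1)\le\xi_2\le1\},$$

where $h_i(\xi)=-2^{-i-1}(2-\xi)$ for even $i$ and $h_i(\xi)=-2^{-i-1}(1+\xi)$ for odd $i$. These sets decrease to $[0,1]^2$.

The lowest point of $\Pi_i$ has $\xi_1=0$ for even $i$ and $\xi_1=1$ for odd $i$. Accordingly let $U_i=\{\xi_1<1/4\}$ or $U_i=\{\xi_1>3/4\}$. The final program has a nonempty compact feasible set. Yet by (16), for every $i$ we have $|x_{k_i}-x_{k_{i+1}}|\ge1/2$ with probability at least $0.6$. This contradicts almost sure convergence.

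**Case 2.** For assertion 2) take

$$\Pi_i=\{0\le\xi_2\le1,\ \ \xi_1\ge i(1-\xi_2)\},\qquad U_i=\{\xi_2<1/2\}.$$

On each $\Pi_i$ the objective attains the minimum $0$. The intersection of these sets is the ray $\{\xi_1\ge0,\ \xi_2=1\}$, so the final program has $\tilde m=1$ and $\tilde M\neq\varnothing$. This contradicts (16), and the theorem is proved.

Building the problem in response to the method is the technique of Nemirovskii and Yudin [15]. Alternating slopes and long waiting periods are used in [16] against one particular process, and [17] contains smooth counterexamples for other individual methods. In [18] it is shown that zero-respecting first-order methods cannot approximate the optimal value over a set of minimizers within a prescribed number of steps. The hard problem there depends on that number, so convergence in the limit is not excluded. Theorem 4 excludes it when the optimal set may be unbounded.

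## REFERENCES CITED

1. I. I. Eremin, Vl. D. Mazurov, An iterative method for solving a convex programming problem, DAN, 170 (1966).
2. I. I. Eremin, DAN, 160, No. 5, 994 (1965).
3. R. T. Rockafellar, *Convex Analysis*, Princeton, 1970.
4. J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
5. O. Shamir, T. Zhang, Proc. 30th Int. Conf. on Machine Learning, 71 (2013).
6. I. Yamada, N. Ogura, Numer. Funct. Anal. Optim., 25, 619 (2004).
7. M. Solodov, J. Convex Anal., 14, 227 (2007).
8. P. Dvurechensky, M. Marschner, S. Shtern, M. Staudigl, arXiv:2512.20791.
9. E. K. Ryu, Y. Liu, W. Yin, Comput. Optim. Appl., 74, 747 (2019).
10. J. M. Borwein, H. Wolkowicz, J. Math. Anal. Appl., 83, 495 (1981).
11. B. F. Lourenço, M. Muramatsu, T. Tsuchiya, Optim. Methods Softw., 36, 425 (2021).
12. T. Tsuchiya, B. F. Lourenço, M. Muramatsu, T. Okuno, Math. Program., 200, 531 (2023).
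13. J. F. Sturm, SIAM J. Optim., 10, 1228 (2000).
14. D. Drusvyatskiy, G. Li, H. Wolkowicz, Math. Program., 162, 537 (2017).
15. A. S. Nemirovskii, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
16. R. Cominetti, V. Roshchina, A. Williamson, arXiv:1801.03216.
17. J. Bolte, E. Pauwels, Math. Program., 195, 553 (2022).
18. H. Zhang, L. Chen, J. Xu, J. Zhang, arXiv:2409.06530.
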